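# ASD: The Exact Cost of Learning a Spectral Density in Fixed-Design Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuned random features (TRF) learn a translation-invariant kernel by selecting its spectral density from the reproducing kernel Hilbert space of a meta-kernel. We determine how much such a search must lose against an oracle that knows the kernel. The setting is Gaussian process regression with known noise variance $\sigma^2$, and regret is the excess squared error summed over the $N$ training inputs.

For any convex $m$-dimensional family containing the true kernel, averaging under a flat prior (or a limit of such averages) has regret at most $2m\sigma^2$, for every $N$ and every design. For every such family of spectral densities that contains zero, the minimax regret on the worst design tends to exactly $2m\sigma^2$.

We then treat meta-kernel balls in fixed input dimension $d$, with the unit RBF reference kernel. For the RBF meta-kernel of length-scale $l$, the worst-design minimax regret is asymptotic to
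$$\frac{\sigma^2}{d!}\left(\frac{2\log N}{\operatorname{arcosh}(1+l^2)}\right)^d.$$
For a Matérn meta-kernel of Sobolev order $s>d/2$ it has order $N^{d/(s+d)}$. In contrast, TRF with hyper-parameters from a fixed finite grid has worst-case regret at least linear in $N$ on a lattice. The results are statistical, and we do not claim a polynomial-time algorithm.

## 1 Introduction

A kernel method is only as good as its kernel, and the right kernel is seldom known in advance. Learning it from the training labels removes the guesswork, but spends some of the information in those labels. A basic question about kernel learning is how much accuracy this costs.

For translation-invariant kernels it is natural to learn the spectral density. Shilton et al. (2022) proposed tuned random features (TRF), in which a *meta-kernel* describes the regularity expected of that density. Their aim was to approach optimal kernel selection over an infinite-dimensional class. They analysed the method through Rademacher complexity, which controls the gap between empirical and actual risk. This leaves open how far the learned predictor is from the one built on the best kernel, and how that distance depends on the meta-kernel.

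In this paper we answer both questions for Gaussian process regression with known noise variance, measuring error at the training inputs. We keep the structural feature of TRF that the kernel is linear in the density, so that the candidate kernels form a convex set. We replace minimisation over this set with integration, and call the result *averaged spectral densities* (ASD).

We show that ASD loses at most $2\sigma^2$ per kernel parameter. The kernel matrices need not commute, the parameters need not be identifiable, and the bound contains no logarithm, signal-to-noise ratio or condition number. Matching lower bounds on the worst design give the exact asymptotic cost of learning any finite-dimensional convex class of spectral densities containing zero. They also give the exact asymptotic cost for the RBF meta-kernel and reference kernel used in the TRF experiments, and the exact order for Matérn meta-kernels. Finally, we show that no fixed finite collection of convex penalties can attain these rates.

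### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma v$. For matrices, $\preceq$ is the positive semidefinite order, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the trace norm. For functions, $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. Logarithms are natural.

A *design* is a finite list of inputs $x_i\in\mathbb R^d$, with repetitions allowed. In asymptotic statements $N\to\infty$, while $d$, $\sigma$ and the class of kernels are fixed. The positive constants $c,C$ may depend on these fixed quantities.

## 2 Background: Spectral Densities and Regret

For an integrable function $v$ on $\mathbb R^d$ define
$$k_v(t)=\int\cos(\omega^{\mathrm T}t)\,v(\omega)\,d\omega,\qquad K_v=[k_v(x_i-x_j)]_{i,j}.$$
Each matrix $[\cos(\omega^{\mathrm T}(x_i-x_j))]_{i,j}$ is positive semidefinite with trace $N$. Hence $K_v\succeq0$ when $v\ge0$, and
$$\|K_v-K_{v'}\|_*\le N\|v-v'\|_1.\tag{1}$$

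A *spectral density* is an even, non-negative, integrable function $\rho$. It need not be normalised. Given a reference probability density $\hat\rho$, a bounded continuous meta-kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$, and $R>0$, we study the class
$$\mathcal P_\kappa=\{\mu\hat\rho:\ \mu\in\mathcal H_\kappa\text{ even},\ \mu\ge0,\ \|\mu\|_{\mathcal H_\kappa}\le R\}.$$

The labels are $y=f+\varepsilon$, where $f\in\mathbb R^N$ holds the function values and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $f$. If $f\sim\mathcal N(0,K)$, the best of all predictors is kernel ridge regression with the true kernel:
$$f_K=\mathbb E[f\mid y]=y-\sigma^2(K+\sigma^2I)^{-1}y.$$
The *regret* of an estimator $\hat f(y)$ is
$$\operatorname{Reg}(\hat f;K)=\mathbb E\|\hat f-f\|^2-\mathbb E\|f_K-f\|^2=\mathbb E\|\hat f-f_K\|^2.$$
Dividing by $N$ gives the excess mean squared error. The cost of learning a class $\mathcal P$ is
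$$\mathcal R_N(\mathcal P)=\sup_{\text{designs of at most }N\text{ points}}\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P}\operatorname{Reg}(\hat f;K_\rho).\tag{2}$$

### 2.1 The Cost of Kernel Selection

Spectral densities have been learned as weights on random Fourier features (Rahimi and Recht 2007; Băzăvan, Li, and Sminchisescu 2012), as Gaussian mixtures (Wilson and Adams 2013), and by Bayesian averaging (Benton et al. 2019). Uniform convergence bounds for learned kernels (Srebro and Ben-David 2006; Cortes, Mohri, and Rostamizadeh 2010) give errors of order $N^{-1/2}$ per point, up to complexity and logarithmic factors.

The closest exact results concern families with full symmetry. For kernel matrices proportional to the identity, the estimator of James and Stein (1961) has regret at most $2\sigma^2$. Its flat-prior counterpart is the harmonic-prior estimator (Stein 1981). Efron and Morris (1972) treat replicated vectors with an unrestricted covariance. For general variance components, the cost of estimating the covariance has been studied through asymptotic approximations (Kackar and Harville 1984; Prasad and Rao 1990; see also Ju, Wahlberg, and Hjalmarsson 2025).

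An *ordered* family of commuting smoothers can be tuned at cost $O(\sigma^2)$ (Bellec and Yang 2020, following Kneip 1994). For general families, the strongest tool we know is aggregation, which competes with $M$ linear smoothers at cost $O(\sigma^2\log M)$ (Dai et al. 2014; Bellec 2018). Applied to a $1/N$-net, it gives $O(\sigma^2m\log N)$ for a bounded $m$-dimensional class and $O(\sigma^2(\log N)^{d+1})$ for the RBF meta-kernel. We will see that neither is the true order.

Our proof draws on two earlier ideas. Hartigan (2004) showed that a uniform prior on a convex set of Gaussian *means* improves on the usual estimator within that set. Blum and Kalai (1999) analysed universal portfolios by contracting a convex set towards the comparator. We apply an infinitesimal contraction to a set of *covariances* and combine it with Stein's identity.

## 3 Averaged Spectral Densities

In this section we define the estimator for a finite-dimensional family, and then show how a meta-kernel supplies such a family.

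### 3.1 Averaging over a Convex Family of Kernels

Let $\Theta\subset\mathbb R^m$ be convex with non-empty interior, and let $\theta\mapsto K_\theta$ be an affine map with $K_\theta\succeq0$ on $\Theta$. Write $\Sigma_\theta=K_\theta+\sigma^2I$ and $f_\theta=f_{K_\theta}$, and let $p_\theta$ be the density of $\mathcal N(0,\Sigma_\theta)$. For bounded $\Theta$, the ASD estimator is
$$\boxed{\ \bar f(y)=\frac{\int_\Theta f_\theta(y)\,p_\theta(y)\,d\theta}{\int_\Theta p_\theta(y)\,d\theta}\ }\tag{3}$$
This is the usual posterior mean under a flat prior. What matters is that the prior is flat in coordinates in which the *kernel* is affine.

The estimator has the form $\bar f=S(y)y$ with $0\preceq S(y)\preceq I$. If $\Theta$ is unbounded, we form the matrices $S_n(y)$ for $\Theta\cap\{\|\theta\|\le n\}$ and take $S$ to be a weak-$*$ subsequential limit in $L^\infty(\mathbb R^N)$.

### 3.2 Obtaining the Family from a Meta-Kernel

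Let $\Pi$ be an orthogonal projection of finite rank in $\mathcal H_\kappa$. Projecting $\mu$ may destroy its positivity, so we add the envelope
$$b(\omega)=R\,\|(I-\Pi)\kappa(\omega,\cdot)\|_{\mathcal H_\kappa}.$$
The reproducing property gives $|\mu-\Pi\mu|\le b$ whenever $\|\mu\|_{\mathcal H_\kappa}\le R$. Therefore
$$\boxed{\ \mathcal Q_\Pi=\{(\Pi\mu+b)\hat\rho:\ \mu\hat\rho\in\mathcal P_\kappa\}\ }\tag{4}$$
is a bounded convex family of non-negative functions, with dimension at most $\operatorname{rank}\Pi$. It approximates every member of $\mathcal P_\kappa$ to within $2\|b\hat\rho\|_1$ in $L^1$.

## 4 Theoretical Analysis

We first prove an inequality for ASD that holds on every design. We then use it to determine $\mathcal R_N$. The proofs of Theorems 2 to 4 are in the supplementary material below, and Table 1 summarises them.

| Class of spectral densities | Worst-design minimax regret $\mathcal R_N$ |
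|---|---|
| Convex, dimension $m$, contains $0$ | at most $2m\sigma^2$, with limit $2m\sigma^2$ |
| RBF meta-kernel, length-scale $l$ | $(1+o(1))\,\dfrac{\sigma^2}{d!}\left(\dfrac{2\log N}{\operatorname{arcosh}(1+l^2)}\right)^d$ |
| Matérn meta-kernel, Sobolev order $s>d/2$ | of order $N^{d/(s+d)}$ |

Table 1: The cost of learning the kernel. The last two rows use the unit RBF reference kernel.

### 4.1 Properties of the ASD Estimator

**Theorem 1.** *Consider any family as in Section 3.1. For every fixed $f\in\mathbb R^N$ and every $\theta\in\Theta$,*
$$\mathbb E\big[(\bar f-f)^{\mathrm T}\Sigma_\theta(\bar f-f_\theta)\big]\le2m\sigma^4.\tag{5}$$
*Consequently, for every $K\succeq0$,*
$$\sqrt{\operatorname{Reg}(\bar f;K)}\le\sigma\sqrt{2m}+\inf_{\theta\in\Theta}\sqrt{\|K-K_\theta\|_*}.\tag{6}$$
*In particular, $\operatorname{Reg}(\bar f;K_\theta)\le2m\sigma^2$ for all $\theta\in\Theta$.*

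*Proof.* Suppose first that $\Theta$ is bounded. Fix $\theta$ and $y$. Let $\langle\cdot\rangle$ denote the average over $\eta\in\Theta$ with weight proportional to $p_\eta(y)$, and put $u(y)=\langle\Sigma_\eta^{-1}y\rangle$. Then $\bar f=y-\sigma^2u$, and differentiating in $y$ gives
$$\nabla u=\langle\Sigma_\eta^{-1}\rangle-\langle\Sigma_\eta^{-1}yy^{\mathrm T}\Sigma_\eta^{-1}\rangle+uu^{\mathrm T}.\tag{7}$$

For $0\le t<1$, convexity gives $(1-t)\Theta+t\theta\subset\Theta$. A change of variables yields
$$(1-t)^m\int_\Theta p_{(1-t)\eta+t\theta}(y)\,d\eta\le\int_\Theta p_\eta(y)\,d\eta.$$
Equality holds at $t=0$, so the right derivative of the left side at zero is non-positive. The covariance in the integrand is $\Sigma_\eta+t(\Sigma_\theta-\Sigma_\eta)$. Differentiating the Gaussian density therefore gives
$$\Big\langle y^{\mathrm T}\Sigma_\eta^{-1}(\Sigma_\theta-\Sigma_\eta)\Sigma_\eta^{-1}y-\operatorname{tr}\big(\Sigma_\eta^{-1}(\Sigma_\theta-\Sigma_\eta)\big)\Big\rangle\le2m.$$
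By (7), the left side equals $u^{\mathrm T}\Sigma_\theta u-\operatorname{tr}(\Sigma_\theta\nabla u)-y^{\mathrm T}u+N$. With $F=\Sigma_\theta u-y$, we have shown that
$$u^{\mathrm T}F-\operatorname{div}F\le2m\qquad\text{for every }y.\tag{8}$$

Both $F$ and $\nabla F$ grow at most quadratically. Gaussian integration by parts gives $\sigma^2\,\mathbb E\operatorname{div}F=\mathbb E\,\varepsilon^{\mathrm T}F$, so (8) implies
$$\mathbb E\,(\sigma^2u-\varepsilon)^{\mathrm T}(\sigma^2F)\le2m\sigma^4.$$
Since $\sigma^2u-\varepsilon=f-\bar f$ and $\sigma^2F=\Sigma_\theta(f_\theta-\bar f)$, this is (5).

If $\Theta$ is unbounded, (5) holds for $S_n(y)y$ for all large $n$. Along the chosen subsequence these functions converge weakly to $\bar f$ in $L^2(\mathcal N(f,\sigma^2I))$. The left side of (5) is convex and continuous in the estimator, hence weakly lower semicontinuous. Thus (5) passes to the limit.

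Now let $f\sim\mathcal N(0,K)$ and $\Sigma=K+\sigma^2I$. Average (5) over $f$ and condition on $y$, which replaces $f$ by $f_K$. Put
$$a^2=\mathbb E\|\bar f-f_K\|_{\Sigma_\theta}^2,\qquad e^2=\mathbb E\|f_K-f_\theta\|_{\Sigma_\theta}^2.$$
Cauchy–Schwarz gives $a^2\le2m\sigma^4+ae$, so $a\le\sigma^2\sqrt{2m}+e$. Direct calculation shows
$$e^2=\sigma^4\operatorname{tr}\big((\Sigma_\theta-\Sigma)(\Sigma^{-1}-\Sigma_\theta^{-1})\big)\le\sigma^2\|K-K_\theta\|_*,$$
because both inverses lie between $0$ and $\sigma^{-2}I$. Finally, $\operatorname{Reg}(\bar f;K)\le a^2/\sigma^2$, which proves (6). ∎

Combining (1), (4) and (6) gives, for any meta-kernel,
$$\sqrt{\mathcal R_N(\mathcal P_\kappa)}\le\sigma\sqrt{2\dim\mathcal Q_\Pi}+\sqrt{2N\|b\hat\rho\|_1}.\tag{9}$$
For example, let $\Delta_1\ge\Delta_2\ge\cdots$ be the eigenvalues of $\kappa$ under $\hat\rho$, and let $\Pi$ project onto the first $m$ eigenfunctions. Then $\int b^2\hat\rho=R^2\sum_{j>m}\Delta_j$, and hence
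$$\mathcal R_N(\mathcal P_\kappa)\le4m\sigma^2+4NR\Big(\sum_{j>m}\Delta_j\Big)^{1/2}.$$

### 4.2 Regret for Finite-Dimensional Classes

The constant in Theorem 1 is sharp for each convex class containing zero, whatever its shape.

**Theorem 2.** *Let $\mathcal P$ be a convex set of spectral densities of dimension $m$ that contains $0$. Then $\mathcal R_N(\mathcal P)\le2m\sigma^2$ for every $N$, and*
$$\lim_{N\to\infty}\mathcal R_N(\mathcal P)=2m\sigma^2.$$

This covers multiple kernel learning with any $m$ linearly independent kernels that have spectral densities. The weights may be arbitrary non-negative numbers, or may be restricted to a norm ball about zero.

### 4.3 Regret for the RBF Meta-Kernel

In this subsection and the next, $\hat\rho$ is the standard Gaussian density. The reference kernel is then $e^{-\|x-x'\|^2/2}$, as in the experiments of Shilton et al. (2022).

**Theorem 3.** *Let $\kappa(\omega,\omega')=\exp(-\|\omega-\omega'\|^2/(2l^2))$. For all fixed $d\ge1$ and $l,R,\sigma>0$,*
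$$\mathcal R_N(\mathcal P_\kappa)=(1+o(1))\,\frac{\sigma^2}{d!}\left(\frac{2\log N}{\operatorname{arcosh}(1+l^2)}\right)^d.$$
*The upper bound is attained by ASD over a family (4) that does not depend on the locations of the inputs.*

The radius does not appear in the leading term. The same formula therefore holds for a ball centred at a reference function, as in TRF, provided that the ball contains zero in its interior.

### 4.4 Regret for Matérn Meta-Kernels

**Theorem 4.** *Suppose that $\mathcal H_\kappa$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm, where $s>d/2$. For fixed $R,\sigma>0$ and all large $N$,*
$$cN^{d/(s+d)}\le\mathcal R_N(\mathcal P_\kappa)\le CN^{d/(s+d)}.$$
*The upper bound is attained by ASD.*

The order of this upper bound is also accessible by aggregation, so the main content is the matching lower bound. The exponent exceeds the value $d/(2s+d)$ familiar from estimating a function of smoothness $s$. The reason is that repeated inputs reduce the effective noise, so a density that is very small and varies rapidly still affects the best predictor.

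All three lower bounds use repeated inputs. On a particular design the regret may be smaller than (2).

## 5 Training Considerations

Evaluating (3) requires an $m$-dimensional integral, with $m=O((\log N)^d)$ in Theorem 3. The likelihood need not be log-concave. Its landscape has been studied for replicated data by Zwiernik, Uhler, and Richards (2017) and Busbib and Wiesel (2025). We do not prove that (3) can be computed in polynomial time.

It is therefore natural to ask whether a convex objective could do as well. Fix the frequencies and hyper-parameters of TRF and use the squared loss. Partial minimisation preserves convexity, so the real fitted values minimise
$$\tfrac12\|y-f\|^2+\Omega(f)\tag{10}$$
for some convex $\Omega$ that does not depend on $y$. Bias from convex kernel learning has been observed before (Aravkin et al. 2014). The following bound applies to every convex penalty.

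**Proposition 5.** *Let $\Omega_1,\dots,\Omega_T$ be convex and independent of $y$. Suppose that $\hat f(y)$ minimises (10) for one of them, selected by any rule. If $0\preceq K\preceq L\sigma^2I$, then*
$$\sup_{0\le t\le1}\operatorname{Reg}(\hat f;tK)\ge\frac{\operatorname{tr}K^2}{216\,\sigma^2T^2(1+L)^3}.$$

Take any non-zero $\rho$ in the class of Theorem 3 or 4, and a design of distinct points of $\mathbb Z^d$. Since $\rho\le C\hat\rho$ and the Gaussian kernel matrix has bounded row sums, $L$ is bounded independently of $N$. Also $\operatorname{tr}K_\rho^2\ge Nk_\rho(0)^2$. So TRF, cross-validated over a fixed grid of $T$ settings, has worst-case regret at least $cN/T^2$, however many random features it uses. The proposition does not cover a search over a continuum of settings.

## 6 Conclusion

We have determined the cost of learning a spectral density in Gaussian process regression with known noise, with error measured at the training inputs. A convex family containing the true kernel costs at most $2\sigma^2$ per parameter on every design. On the worst design this accounting is asymptotically exact for convex classes of densities containing zero and for the RBF meta-kernel, and it gives the correct order for Matérn meta-kernels. It remains open whether the exact constants can be reached in polynomial time, and what they become for prediction at new inputs.

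## Supplementary Material

We set $\sigma=1$ throughout by rescaling the labels and densities. For a prior on $\theta$ and $y\mid\theta\sim\mathcal N(0,\Sigma_\theta)$, the smallest average regret is
$$\mathcal B=\mathbb E\big\|\Sigma_\theta^{-1}y-\mathbb E[\Sigma_\theta^{-1}y\mid y]\big\|^2=\mathbb E\operatorname{tr}\Sigma_\theta^{-1}-\int\frac{\|\nabla p\|^2}{p},\tag{11}$$
where $p$ is the marginal density of $y$. For any design of at most $N$ points and any prior on $\mathcal P$, we have $\mathcal R_N(\mathcal P)\ge\mathcal B$.

### A. A Sharp Lower Bound and the Proof of Theorem 2

**Lemma 6.** *For each $N$, let $V$ be an $m$-dimensional space of even integrable functions, let $\rho_0$ be a spectral density of mass $B$, and let $\eta>0$. All of these may depend on $N$. Suppose that*
$$\rho_0+v\in\mathcal P\quad\text{for all }v\in V\text{ with }\|k_v\|_\infty\le\eta.$$
*If $B\to0$ and $N\eta^2/(Bm^3)\to\infty$, then $\mathcal R_N(\mathcal P)\ge(2-o(1))m$.*

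*Proof.* For the permitted $v$ we have $\rho_0\pm v\ge0$, so $\|k_v\|_\infty\le\|v\|_1\le B$. Thus $\eta\le B$.

*The design.* The functions $k_v$, $v\in V$, form an $m$-dimensional space of continuous functions vanishing at infinity. For a basis $v_1,\dots,v_m$, choose lags $t_1,\dots,t_m$ that maximise $|\det[k_{v_i}(t_j)]|$. By Cramer's rule,
$$\|k_v\|_\infty\le\sum_j|k_v(t_j)|\qquad(v\in V).\tag{12}$$

Fix $\delta\in(0,1)$ and put $r=\lfloor\delta/(4B)\rfloor$ and $M=\lfloor N/(2mr)\rfloor$. For each $j$, use $M$ pairs of inputs of the form $\{z,z+t_j\}$, with every input repeated $r$ times. Let the distances between different pairs tend to infinity.

By the Riemann–Lebesgue lemma, covariances between pairs tend to zero. For fixed $N$ all covariance matrices stay between $I$ and a fixed multiple of $I$, and $\|\nabla p\|^2/p\le\|y\|^2p$. Hence (11) converges by dominated convergence, and it suffices to bound it in the limit.

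In the limit, one orthonormal basis diagonalises all the covariance matrices. There are $2m$ groups $y_g$ of $M$ coordinates each, with variances
$$w_g=1+r\big(k_{\rho_0+v}(0)\pm k_{\rho_0+v}(t_j)\big)\in[1,1+\delta],\qquad g=(j,\pm).$$
All remaining coordinates have variance one.

*The prior.* By (12), the linear part of the map $v\mapsto(w_g)_g$ sends $v$ to a vector of length at least $r\|k_v\|_\infty/\sqrt m$. Choose coordinates $\theta\in\mathbb R^m$ on $V$ that make this linear map an isometry. With $a=r\eta/m$, every $\theta\in[-a,a]^m$ satisfies $\|k_v\|_\infty\le\eta$. The hypotheses give
$$ma\le1,\qquad Ma^2\to\infty,\qquad M\to\infty.$$

Give the coordinates $\theta_i$ independent priors with density $a^{-1}\cos^2(\pi\theta_i/(2a))$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. The Fisher information of the data about $\theta_i$ is
$$\frac M2\sum_g\frac{(\partial_iw_g)^2}{w_g^2}\le\frac M2.$$
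The van Trees inequality (Gill and Levit 1995) bounds Bayes squared error below by the reciprocal of the sum of the prior information and the expected data information. Applying it to each coordinate, conditionally on the others, gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid y)\ge\frac m{M/2+\pi^2/a^2}.$$

*The regret.* On $[1,1+\delta]$ we have $|1/w-1/w'|\ge|w-w'|/(1+\delta)^2$. By the isometry,
$$\mathcal B=\mathbb E\sum_g\|y_g\|^2\operatorname{Var}(1/w_g\mid y)\ge(1+\delta)^{-4}\,\mathbb E\Big[\min_g\|y_g\|^2\operatorname{tr}\operatorname{Cov}(\theta\mid y)\Big].$$
The chi-squared lower tail bound gives $\min_g\|y_g\|^2\ge(1-\delta)M$ except with probability at most $2me^{-\delta^2M/4}$. Also $\operatorname{tr}\operatorname{Cov}(\theta\mid y)\le ma^2$. Therefore
$$\mathcal B\ge\frac{1-\delta}{(1+\delta)^4}\left(\frac{2m}{1+2\pi^2/(Ma^2)}-2Me^{-\delta^2M/4}\right).$$
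Let $N\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, let $V$ be the linear span of $\mathcal P$, which has dimension $m$ because $0\in\mathcal P$. Choose $\rho_1$ in the relative interior of $\mathcal P$ and set $\rho_0=N^{-1/2}\rho_1$. Since $N^{-1/2}\mathcal P\subset\mathcal P$ and $v\mapsto\|k_v\|_\infty$ is a norm on $V$, Lemma 6 applies with $B=CN^{-1/2}$ and $\eta=cN^{-1/2}$. ∎

### B. Proof of Theorem 3

As in the estimation of analytic functions (Golubev, Levit, and Tsybakov 1996), the constant comes from counting effective parameters. Here we must also keep the perturbed densities non-negative without reducing that count.

Let $h_j(x)=H_j(x)e^{-x^2/2}$ be the orthonormal Hermite functions, with $H_j$ having positive leading coefficient. We use the following standard facts (Szegő 1975).

- $H_j$ has $j$ simple real zeros in $[-\sqrt{2j+1},\sqrt{2j+1}]$, including $0$ when $j$ is odd.
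- $H_j'=\sqrt{2j}\,H_{j-1}$ and $xh_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$.
- $h_j$ has the parity of $j$ and is an eigenfunction of the Fourier transform.
- By Mehler's formula, for $\zeta>0$ the sum $\sum_je^{-\zeta j}h_j(x)h_j(x')$ is a positive constant times
$$\exp\Big(-\frac{x^2+x'^2}{2}\coth\zeta+\frac{xx'}{\sinh\zeta}\Big).$$

The recurrence and Cauchy–Schwarz with weight $1+x^2$ also give $\|h_j\|_1\le C\sqrt{j+1}$.

**Lemma 7.** *For each $j$ there is a polynomial $P_j$ of degree at most $j+1$ such that $P_j\ge|H_j|$ on $\mathbb R$ and $\|P_je^{-x^2/2}\|_2\le Ce^{C\sqrt j}$.*

*Proof.* If $j$ is odd, set aside the zero at the origin. Group the other zeros into consecutive pairs $a<b$. The intervals $[a,b]$ have total length at most $2\sqrt{2j+1}$.

Obtain $P_j$ from $H_j$ by replacing each factor $(x-a)(x-b)$ with $((x-a)^2+(x-b)^2)/2$, and the factor $x$, if present, with $1+x^2$. Then $P_j\ge|H_j|$.

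For real $x$ we have $|x-a|\le|x+\mathrm i-a|\le(1+b-a)|x+\mathrm i-b|$, and the same holds with the two zeros exchanged. Each new paired factor is thus at most $e^{b-a}|x+\mathrm i-a|\,|x+\mathrm i-b|$. Hence
$$P_j(x)\le e^{2\sqrt{2j+1}}\,|(x+\mathrm i)H_j(x+\mathrm i)|.$$
By Taylor's formula, $H_j(x+\mathrm i)e^{-x^2/2}$ is a combination of $h_0,\dots,h_j$ with $L^2$ norm at most $\sum_n(2j)^{n/2}/n!=e^{\sqrt{2j}}$. By the recurrence, multiplication by $x+\mathrm i$ increases this norm by a factor of at most $1+\sqrt{2j+2}$. ∎

*Diagonalising the class.* Put $\zeta=\operatorname{arcosh}(1+l^2)$ and $\beta^2=l^{-2}\sinh\zeta$. For a multi-index $\alpha$, let $\psi_\alpha(\omega)=\prod_ih_{\alpha_i}(\beta\omega_i)$. Mehler's formula gives a constant $c_0>0$ with
$$\hat\rho(\omega)\kappa(\omega,\omega')\hat\rho(\omega')=c_0\sum_\alpha e^{-\zeta|\alpha|}\psi_\alpha(\omega)\psi_\alpha(\omega').$$
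Multiplication by $\hat\rho$ maps $\mathcal H_\kappa$ isometrically onto the Hilbert space of this kernel. So $\mathcal H_\kappa$ consists of the functions $\mu$ with
$$\mu\hat\rho=\sum_\alpha a_\alpha\psi_\alpha,\qquad\|\mu\|_{\mathcal H_\kappa}^2=c_0^{-1}\sum_\alpha e^{\zeta|\alpha|}a_\alpha^2<\infty.\tag{13}$$
The function $\mu$ is even exactly when $a_\alpha=0$ for all odd $|\alpha|$. The space
$$V_q=\operatorname{span}\{\psi_\alpha:\ |\alpha|\le q,\ |\alpha|\text{ even}\}$$
has dimension $m_q\sim q^d/(2\,d!)$.

*Upper bound.* Let $\Pi$ retain the coefficients with $|\alpha|\le q$. Then $\dim\mathcal Q_\Pi\le m_q$, and
$$b\hat\rho=R\Big(c_0\sum_{|\alpha|>q}e^{-\zeta|\alpha|}\psi_\alpha^2\Big)^{1/2}\le C\sum_{|\alpha|>q}e^{-\zeta|\alpha|/2}|\psi_\alpha|.$$
Thus $\|b\hat\rho\|_1\le Cq^{2d}e^{-\zeta q/2}$. For $q=\lceil2(\log N+3d\log\log N)/\zeta\rceil$ we have $N\|b\hat\rho\|_1\to0$. By (9),
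$$\mathcal R_N(\mathcal P_\kappa)\le(2+o(1))m_q=(1+o(1))\frac{(2\log N/\zeta)^d}{d!}.$$

*Lower bound.* Fix $\delta\in(0,1/3)$, and put $q=\lfloor2(1-3\delta)\log N/\zeta\rfloor$ and $t=N^{-1+2\delta}$. Define
$$G_0(\omega)=\sum_{|\alpha|\le q}\prod_iP_{\alpha_i}(\beta\omega_i)e^{-\beta^2\omega_i^2/2},\qquad G(\omega)=G_0(\omega)+G_0(-\omega).$$
Lemma 7 shows that $G\in V_{q+d}$, that $G\ge|\psi_\alpha|$ for all $|\alpha|\le q$, and that $\|G\|_2\le Ce^{C\sqrt q}=N^{o(1)}$. Expanding $G$ in the $\psi_\alpha$ gives $\|G\|_1\le N^{o(1)}$ as well.

Let $\rho_0=tG$, and let $v=\sum a_\alpha\psi_\alpha\in V_q$ satisfy $\sum|a_\alpha|\le t$. Then $\rho_0+v$ is even and non-negative. By (13),
$$\|(\rho_0+v)/\hat\rho\|_{\mathcal H_\kappa}\le t\,e^{\zeta(q+d)/2}N^{o(1)}=N^{-\delta+o(1)}.$$
Hence $\rho_0+v\in\mathcal P_\kappa$ for large $N$.

Since $v$ is even, $k_v$ is its Fourier transform. Parseval's identity and the $L^1$ bound on Hermite functions give $|a_\alpha|\le C(1+q)^{d/2}\|k_v\|_\infty$. The condition $\sum|a_\alpha|\le t$ therefore holds whenever $\|k_v\|_\infty\le\eta$, for some $\eta=tN^{-o(1)}$.

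The mass of $\rho_0$ satisfies $B\le tN^{o(1)}\to0$, and $N\eta^2/(Bm_q^3)\ge N^{2\delta-o(1)}\to\infty$. Lemma 6 gives
$$\mathcal R_N(\mathcal P_\kappa)\ge(2-o(1))m_q=(1-o(1))(1-3\delta)^d\,\frac{(2\log N/\zeta)^d}{d!}.$$
Letting $\delta\to0$ completes the proof. ∎

### C. Proof of Theorem 4

*Upper bound.* We use the following consequence of the Bramble–Hilbert lemma, including its fractional form (Dupont and Scott 1980), and Sobolev embedding. On a cube $Q$ of side $h$, each $\mu\in H^s$ is within $Ch^{s-d/2}|\mu|_{H^s(Q)}$ of a polynomial of degree less than $s$, in the supremum norm. Over disjoint cubes, the squared seminorms sum to at most $C\|\mu\|_{H^s}^2$.

Adding the error bound to the polynomial makes it at least $\mu$ on $Q$, and so non-negative. Split a unit cube into $n^d$ equal cubes. By Cauchy–Schwarz, we obtain a non-negative piecewise polynomial whose $L^1$ error on the unit cube is at most $CRn^{-s}$.

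Tile $\mathbb R^d$ by unit cubes $Q_z$. Put $w_z=\sup_{Q_z}\hat\rho$ and $n_z=\lfloor(Nw_z)^{1/(s+d)}\rfloor$. Consider the functions $P\hat\rho$, where $P\ge0$ is piecewise polynomial of degree less than $s$ on the $n_z^d$ subcubes of each $Q_z$, and vanishes on $Q_z$ if $n_z=0$. They form a convex family with
$$m\le C\sum_zn_z^d,\qquad L^1\text{ approximation error}\le C\sum_zw_z(1+n_z)^{-s}.$$
By (1) and (6), the regret of ASD is at most $C\sum_z(Nw_z)^{d/(s+d)}$. This is at most $CN^{d/(s+d)}$, because $\hat\rho$ is Gaussian.

*Lower bound: construction.* Let $n=\lfloor c_1N^{1/(s+d)}\rfloor$, $m=n^d$ and $r=\lfloor N/m\rfloor$, where $c_1$ is a small constant. Use the design $\{1,\dots,n\}^d$, with every input repeated $r$ times.

Let $\phi\ge0$ be a non-zero, smooth, even function supported in the ball of radius $1/(4d)$. For $j\in\{1,\dots,n\}^d$ define
$$\mu_j(\omega)=\frac{c_2}{r}\big(\phi(n\omega-j)+\phi(n\omega+j)\big),\qquad A_j=K_{\mu_j\hat\rho}.$$
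The supports are disjoint and lie in $[-2,2]^d$. Any sum of distinct $\mu_j$ has $H^s$ norm at most $Cn^s/r$, by disjointness for integer $s$ and by interpolation otherwise. For small $c_1$, all these sums define members of $\mathcal P_\kappa$, as do their multiples by numbers in $[0,1]$.

For small $c_2$ we claim that
$$\sum_jA_j\preceq I,\qquad\operatorname{tr}A_j\le1,\qquad\|A_j\|_F\ge c.\tag{14}$$
Write $A_j=\int z(\omega)z(\omega)^\dagger\mu_j\hat\rho\,d\omega$, where $z(\omega)=[e^{\mathrm i\omega^{\mathrm T}x_i}]_i$ and $\dagger$ is the conjugate transpose.

The first claim follows from $\int_{[-\pi,\pi]^d}zz^\dagger\,d\omega\preceq(2\pi)^drI$. The second follows because $\|z\|^2=rm$ and $\int\mu_j\hat\rho$ has order $c_2/(rm)$. For the third, on the bump centred at $j/n$ we have $|(\omega-j/n)^{\mathrm T}x_i|\le1$, so $|z(j/n)^\dagger z(\omega)|\ge rm\cos1$. The Rayleigh quotient of $A_j$ at $z(j/n)$ is therefore at least a constant.

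*Lower bound: information.* Let $\theta$ be uniform on $\{0,1\}^m$ and put $A_\theta=\sum_j\theta_jA_j$. Let $\mathcal I(\tau)$ be the mutual information between $\theta$ and $y_\tau\sim\mathcal N(0,\tau I+A_\theta)$.

Set $Q_j=y_1^{\mathrm T}A_jy_1$. By (14),
$$\operatorname{Cov}(\theta_j,Q_j)=\tfrac14\|A_j\|_F^2\ge c,\qquad\operatorname{Var}Q_j\le8\|A_j\|_F^2+\tfrac14\sum_i\big(\operatorname{tr}A_iA_j\big)^2\le9.$$
Cauchy–Schwarz then gives $\operatorname{Var}\mathbb E[\theta_j\mid y_1]\ge c$. Independence of the $\theta_j$ and Pinsker's inequality yield
$$\mathcal I(1)\ge\sum_j2\operatorname{Var}\mathbb E[\theta_j\mid y_1]\ge cm.$$
In the other direction,
$$\mathcal I(\tau)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\tau I+A_\theta)\,\big\|\,\mathcal N(0,\tau I)\big)\le\frac{\mathbb E\|A_\theta\|_F^2}{4\tau^2}\le\frac m{4\tau^2}.$$
Thus $\mathcal I(1)-\mathcal I(\tau_0)\ge cm$ for a constant $\tau_0>1$.

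We convert information into regret as in Verdú (2010). De Bruijn's identity (Stam 1959) states that, when independent $\mathcal N(0,\tau I)$ noise is added, the derivative in $\tau$ of the differential entropy is $\frac12\int\|\nabla p\|^2/p$. Apply it to $y_\tau$ with and without conditioning on $\theta$, and rescale by $\sqrt\tau$. Comparing with (11) gives
$$-2\tau\,\mathcal I'(\tau)=\mathcal B_\tau,$$
where $\mathcal B_\tau$ is the Bayes regret for the kernels $A_\theta/\tau$ under unit noise. These kernels belong to the class for $\tau\ge1$. Hence
$$cm\le\int_1^{\tau_0}\frac{\mathcal B_\tau}{2\tau}\,d\tau\le\frac{\log\tau_0}{2}\,\mathcal R_N(\mathcal P_\kappa).$$
Since $m\ge cN^{d/(s+d)}$, the theorem follows. ∎

### D. Proof of Proposition 5

For a fixed convex $\Omega$, the residual $r(y)=y-\hat f(y)$ in (10) is a subgradient of $\Omega$ at $\hat f(y)$. Monotonicity of subgradients gives
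$$(r(y)-r(y'))^{\mathrm T}(y-y')\ge0.\tag{15}$$

Couple the models by setting $y_t=(I+tK)^{1/2}g$ with $g\sim\mathcal N(0,I)$. The oracle's residual is $r_t=(I+tK)^{-1/2}g$. For $\Delta=y_t-y_{t'}$, diagonalising $K$ shows that
$$(r_t-r_{t'})^{\mathrm T}\Delta\le-\frac{\|\Delta\|^2}{1+L},\qquad\|\Delta\|\ge\frac{|t-t'|\,\|Kg\|}{2\sqrt{1+L}}.$$

Let $e_t=\hat f(y_t)-f_{tK}(y_t)$, which is the oracle's residual minus the estimator's. If the same penalty is selected at $y_t$ and $y_{t'}$, then (15) gives $\|e_t-e_{t'}\|\ge\|\Delta\|/(1+L)$. Therefore
$$\|e_t\|^2+\|e_{t'}\|^2\ge\frac{(t-t')^2\|Kg\|^2}{8(1+L)^3}.$$

Consider the $3T$ values $t=i/(3T)$, $1\le i\le3T$. For every $g$ they contain at least $T$ disjoint pairs that share a penalty, since each penalty leaves at most one value unpaired. Hence
$$\frac1{3T}\sum_t\|e_t\|^2\ge\frac{\|Kg\|^2}{216\,T^2(1+L)^3}.$$
Taking expectations proves the proposition. ∎
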